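\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\nat}{\mathbb N}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Fam}{\mathcal F}
\newcommand{\Con}{\mathcal C}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Match}{\mathsf{Match}}
\newcommand{\Clash}{\mathsf{Clash}}
\newcommand{\val}{\mathsf{val}}

\title{Undecidability of Cost-MSO Domination on Infinite Trees\\
and of Nested Resource Bounds on Finite Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study logics over trees that relate several resource bounds to each other.
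We introduce a game with two resource counters whose outcome is expressible in
these logics and which tests hidden integer values for equality. With this
game, we prove that domination and equivalence of cost-MSO formulas over
infinite trees are undecidable. We then consider weak monadic logic with nested
quantifiers over bounds, a common extension of cost-WMSO and WMSO+U. Its theory
of the binary tree is undecidable already for four alternating bounds, each used
with a single polarity. In particular, the decidability of magnitude logic does
not extend from finite words to finite trees. The game also shows that a larger
resource bound cannot compensate for bounded memory on tree-shaped arenas. The
boundedness problem for a single cost-MSO formula over infinite trees is not
settled here.
\end{abstract}

\section{Introduction}

Monadic second-order logic (MSO) over trees underlies a large part of the
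algorithmic theory of infinite systems. Rabin proved its decidability over the
infinite binary tree in 1969 (see \cite{Rab69}). Muller and Schupp transferred
this result to the configuration graphs of pushdown automata (see \cite{MS85})
and thereby to a standard model of recursive programs.

MSO cannot say that the amount of a resource stays bounded. Two kinds of
extension address this. Colcombet's cost-MSO (see \cite{Col09}) compares the
sizes of sets with one parameter, so that a formula defines a function with
values in $\nat\cup\{\infty\}$. Its central decision problem is
\emph{domination}: does every bound on one function imply a bound on another?
Domination is decidable over finite words \cite{Col09}, infinite words (see
\cite{KV12}) and finite trees \cite{CL10}. Over infinite trees, it is decidable
for the weak logic cost-WMSO \cite{VB11} and for a quasi-weak extension
\cite{BCKPV14}. To our knowledge, the case of full cost-MSO has remained open.
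The second kind of extension is the unbounding quantifier U. The logic WMSO+U is
decidable over infinite trees \cite{BT12}, even with quantifiers over paths
\cite{Boj14}, whereas MSO+U is undecidable over infinite words \cite{BPT16}.

Lang and L\"oding applied cost functions to recursive programs with resource
counters in \cite{LL13}. They solved the bounded reachability problem with the
negation-free logic FO+RR and expressed its one-counter case in cost-WMSO. At
the end of their article, they asked how the logics around B- and S-automata are
related and where decidability ends among them. We give two answers to the
second question.

First, domination for cost-MSO over infinite trees is undecidable, and so is the
question whether two formulas define the same cost function
(Theorem~\ref{thm:domination}). Hence the decision procedures for words, finite
trees and weak logic have no counterpart for the full logic.

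Second, restricting all sets to be finite does not help once bounds may be
nested. A specification that negates statements about resources leads to
sentences such as ``there is a capacity $N$ such that for every capacity $L$
there is a capacity $M$ such that \dots''. Weak MSO with such quantifiers
contains WMSO+U and expresses boundedness and domination for cost-WMSO. Over
finite words, Colcombet proved that alternating bound quantifiers in front of a
formula are decidable, in the form of his magnitude logic \cite{Col13}. We show
that four alternating bounds are undecidable over finite trees, and thus in weak
MSO over the binary tree (Theorem~\ref{thm:weak}).

Both results are reductions from Post's correspondence problem, and both need to
compare two lists position by position. We take from Boja\'nczyk, Parys and
Toru\'nczyk \cite{BPT16} the idea of repeating the lists many times and asking
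that each selection of entries from the first lists has a matching selection in
the second lists. Their notion of matching chooses bounds after infinite sets.
It is not available when all bounds are chosen first, as the decidability
results over words show. Our replacement is a two-player game that makes
essential use of branching. Each list entry leads to subtrees that encode its
position, and the first player needs only a small amount of resources if the
paired entries have equal positions.

The game also bears on a proposed route to decidability. Colcombet and L\"oding
conjectured that, in games with counters, a player can manage with bounded memory
at the price of a larger counter bound. Fijalkow, Horn, Kuperberg and Skrzypczak
refuted this for general arenas and proved it for arenas over thin trees (see
\cite{FHKS15}). We show that it fails for arenas over arbitrary trees, with one
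counter and a co-B\"uchi condition (Corollary~\ref{cor:memory}). None of our
results settles the \emph{boundedness} problem for one cost-MSO formula over
infinite trees, which is a special case of domination.

We define the game in Section~\ref{sec:games} and recall the logics in
Section~\ref{sec:logics}. Section~\ref{sec:express} expresses the game by a
formula, and Section~\ref{sec:levels} constructs the trees on which it tests
equality. The two undecidability theorems follow in
Sections~\ref{sec:domination} and~\ref{sec:weak}.
Section~\ref{sec:conclusion} lists the remaining questions.

\section{Resource Games on Boards}\label{sec:games}

Our game is played on trees with three kinds of nodes. A hub offers a number of
rounds, a round is a list of gates, and every gate leads to two further hubs.

\begin{defi}[Board]
A \emph{board} over a finite alphabet $\Lambda$ is an ordered tree, finite or
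infinite, of the following form.
\begin{enumerate}[label=(\roman*)]
\item The root is a \emph{hub}. The children of a hub form a finite sequence or
an $\omega$-sequence of \emph{rounds}. A hub without children is
\emph{terminal}.
\item The children of a round form a nonempty finite sequence of \emph{gates}.
Each gate has a label from $\Lambda$.
\item A gate has two children, which are hubs. They are called its
\emph{up-hub} and its \emph{down-hub}.
\end{enumerate}
A \emph{bundle} is a set of one or two gates of the same round. It lies
\emph{at} the hub to which this round belongs. A \emph{family} is a set of
pairwise disjoint bundles.
\end{defi}

We call two hubs, or two rounds, \emph{isomorphic} if the labeled subtrees rooted
in them are isomorphic.

\subsection{The Refill Game}

The players Eve and Adam move through the board. Adam repeatedly offers a bundle.
If Eve accepts, she either finishes the play or spends one unit of a resource,
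and Adam decides which of the two happens. After an upward move, Adam may also
refill the resource. Eve has to limit both her consumption between refills and
the number of refills.

\begin{defi}[Refill Game]
Let $\Fam$ be a family on a board. A play starts at the root with a counter, the
\emph{load}, set to $0$. It ends when it reaches a hub at which $\Fam$ has no
bundle. At any other hub, it proceeds as follows.
\begin{enumerate}
\item Adam names a bundle of $\Fam$ at this hub.
\item Eve \emph{accepts} or \emph{declines}.
\item Adam chooses a gate of the bundle and moves to one of its two hubs.
\item After a move to the down-hub, the play ends if Eve accepted and continues
otherwise. After a move to the up-hub, the load is incremented if Eve accepted.
Whatever her answer was, Adam may then order a \emph{refill}, which resets the
load to $0$, and the play continues.
\end{enumerate}
For $N,M\in\nat$, Eve \emph{wins with $(N,M)$} if she has a strategy such that,
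in all plays consistent with it, the load never exceeds $N$ and there are at
most $M$ refills. She \emph{wins with $(N,\fin)$} if she has a strategy such
that, in all plays consistent with it, the load never exceeds $N$ and there are
finitely many refills.
\end{defi}

Strategies may depend on the whole history of the play. Winning is preserved
when $N$ or $M$ is increased. We remark that the load and the number of refills
are resource counters in the sense of \cite{LL13}. The second one is never reset.

For example, let $n\ge2$ and take the board in which a hub is terminal if the
last $n$ moves leading to it went up. Every other hub has one round with one
gate, and this gate forms a bundle. Eve wins with $(n,n)$ by always accepting.
If she always declines, the load stays $0$, but Adam alternates between up and
down and orders infinitely many refills.

\section{Cost Logics}\label{sec:logics}

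Unless stated otherwise, a \emph{tree} is the infinite binary tree with its two
successor relations and a labeling from a finite alphabet. We extend MSO by
\emph{bound variables}, which range over $\nat$, and by atoms $|X|\le N$ for a
set variable $X$ and a bound variable $N$. A formula is \emph{positive}
(\emph{negative}) in $N$ if every atom containing $N$ lies below an even (odd)
number of negations. The premise of an implication counts as negated. If the
bound variables have fixed values, the new atoms are expressible in ordinary MSO.

\begin{defi}[Cost-MSO, see \cite{Col09}]
A \emph{cost-MSO} formula $\varphi(N)$ has a single bound variable $N$, is
positive in $N$, and has no other free variables. It defines the function
\[
 \sem{\varphi}(T):=\inf\{n\in\nat\mid T\models\varphi(n)\},
\]
where $\inf\emptyset=\infty$. A function $f$ is \emph{dominated} by $g$, written
$f\preceq g$, if
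\[
 \forall N\in\nat\;\;\exists L\in\nat\;\;\forall T:\quad
 g(T)\le N\ \Rightarrow\ f(T)\le L .
\]
The functions are \emph{equivalent}, written $f\approx g$, if $f\preceq g$ and
$g\preceq f$.
\end{defi}

The second logic quantifies over bounds explicitly. We keep the requirement that
each bound is used with one polarity, so that $|X|=N$ cannot be written.

\begin{defi}[Bound-WMSO]
In \emph{bound-WMSO}, set variables range over finite sets. Besides the Boolean
connectives and the quantifiers of weak MSO, the logic allows $\exists N\varphi$
if $\varphi$ is positive in $N$, and $\forall N\varphi$ if $\varphi$ is negative
in $N$.
\end{defi}

The formula $\mathrm UX\,\varphi$ of WMSO+U can be written as
$\forall N\,\exists X\,(\neg\,|X|\le N\wedge\varphi)$ with a fresh variable $N$.
A cost-WMSO formula $\varphi(N)$ has a finite value if and only if
$\exists N\varphi(N)$ holds.

We need two classical results on ordinary MSO. A tree is \emph{regular} if it has
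finitely many subtrees up to isomorphism.

\begin{thm}[Regular models, see \cite{Rab72}]\label{thm:rabin}
An MSO sentence that holds in some tree holds in a regular tree.
\end{thm}

\begin{thm}[Finite index, see \cite{TW68}]\label{thm:index}
For every MSO sentence over finite labeled binary trees, there is an equivalence
relation of finite index on these trees such that replacing a subtree by an
equivalent one never changes the truth value of the sentence.
\end{thm}

We encode boards as binary trees in the usual way. The left successor of a node
is its first child, the right successor is its next sibling, the labels record
the kind of each node, and unused nodes get a blank label. The encodings of
boards are MSO-definable. In an encoding, so are the child relation, the
descendant relation and the order of siblings. The part of a board below a round
is encoded by the left subtree of that round. We do not distinguish between a
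board and its encoding, and we regard a finite board as a finite tree.

\section{Expressing the Refill Game in Cost Logic}\label{sec:express}

A formula cannot simply guess a strategy for Eve, because she may need an
unbounded amount of memory. We therefore describe when she does \emph{not} win.
Between two refills, the history of a play is determined by the current hub. Her
behavior during such a period is thus just a set of bundles. A witness against
Eve is a set of hubs at which Adam can refill again and again, whichever of these
sets she uses.

Fix a board and a family $\Fam$. A \emph{plan} is a subset
$\Theta\subseteq\Fam$. Let $s$ be a hub and $t$ a hub equal to $s$ or below it.
We say that $t$ \emph{survives} $\Theta$ from $s$ if every gate on the path from
$s$ to $t$ belongs to a bundle of $\Fam$, and the path never moves to the
down-hub of a gate that belongs to a bundle of $\Theta$. The plan is
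\emph{$N$-cheap at $s$} if each path from $s$ to a surviving hub contains at most
$N$ gates that belong to bundles of $\Theta$.

\begin{defi}[Trap]
Let $V$ be a set consisting of the root and some up-hubs. The \emph{depth} of
$s\in V$ is the number of its proper ancestors in $V$. The set $V$ is an
\emph{$(N,M)$-trap} if, for every $s\in V$ of depth at most $M$ and every plan
$\Theta$ that is $N$-cheap at $s$, some hub of $V\setminus\{s\}$ survives
$\Theta$ from $s$. For $M=\fin$, this is required of all $s\in V$.
\end{defi}

\begin{lem}\label{lem:trap}
Let $N\in\nat$ and $M\in\nat\cup\{\fin\}$. Eve wins with $(N,M)$ if and only if
there is no $(N,M)$-trap.
\end{lem}

\begin{proof}
First, let $V$ be an $(N,M)$-trap and $\sigma$ a strategy that keeps the load at
most $N$. Consider a partial play consistent with $\sigma$ that has just reached
$s\in V$ and is either empty or ends with a refill. Bundles are disjoint, so each
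hub below $s$ is reached by at most one continuation that follows $\sigma$,
contains no refill and has not been ended by an accepted down move. Let $\Theta$
be the set of bundles that $\sigma$ accepts after these continuations, including
the empty one. The hubs reached by the continuations are exactly those that
survive $\Theta$ from $s$. The load at such a hub is the number of gates from
bundles of $\Theta$ on the path to it. Hence $\Theta$ is $N$-cheap at $s$.

If $M=\fin$ or the depth of $s$ is at most $M$, some $t\in V\setminus\{s\}$
survives. The hubs between $s$ and $t$ survive as well, so we can choose $t$ with
no hub of $V$ strictly between $s$ and $t$. Adam plays to the up-hub $t$ and
orders a refill. This raises both the depth and the number of refills by one.
Starting from the root, he obtains $M+1$ refills, or infinitely many if $M=\fin$.
Thus $\sigma$ does not win with $(N,M)$.

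Conversely, assume that Eve does not win with $(N,M)$. For
$k\in\nat\cup\{\fin\}$, call a hub \emph{$k$-losing} if Eve does not win with
$(N,k)$ when the game starts there. Call every hub $(-1)$-losing, and put
$\fin-1:=\fin$. For $k\ne-1$ we have:
\begin{quote}
$(*)$ If $s$ is $k$-losing and $\Theta$ is $N$-cheap at $s$, then some
$(k-1)$-losing up-hub $t\ne s$ survives $\Theta$ from $s$.
\end{quote}
Indeed, suppose otherwise. Eve accepts exactly the bundles of $\Theta$ until the
first refill. If $k=0$, no refill is possible. If $k\neq0$, the first refill
happens at a hub from which she wins with $(N,k-1)$, and she switches to a
corresponding strategy. In both cases she wins with $(N,k)$ from $s$, a
contradiction.

For $M=\fin$, the root and all $\fin$-losing up-hubs form a trap by $(*)$. For
$M\in\nat$, let $V_0$ consist of the root. For $0\le i\le M$, let $V_{i+1}$
contain, for each $s\in V_i$, the topmost $(M-i-1)$-losing up-hubs strictly below
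$s$. Every $V_i$ is an antichain, and its elements have depth $i$ in
$V:=V_0\cup\dots\cup V_{M+1}$. Let $s\in V_i$ with $i\le M$, and let $\Theta$ be
$N$-cheap at $s$. By $(*)$, some $(M-i-1)$-losing up-hub strictly below $s$
survives. The topmost such hub on the path to it also survives and belongs to
$V_{i+1}$. Hence $V$ is an $(N,M)$-trap.
\end{proof}

Our formulas only need families with at most two bundles per round. We represent
such a family by two disjoint sets $X_1,X_2$ of gates. Its bundles are the
nonempty intersections of $X_1$, and of $X_2$, with the set of gates of a round.

\begin{prop}\label{prop:win}
There are formulas $\Win(X_1,X_2,N,M)$ and $\Win(X_1,X_2,N,\fin)$, positive in
their bound variables, which state that Eve wins with $(N,M)$ and with
$(N,\fin)$, respectively, on the family represented by $X_1,X_2$.
\end{prop}

\begin{proof}
We represent a plan by the union of its bundles. Survival is then an MSO
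property. Cheapness says that, for every surviving hub $t$, the set $Y$ of gates
of the plan on the path to $t$ satisfies $|Y|\le N$. This is positive in $N$.
Likewise, ``$s$ has depth at most $M$'' is positive in $M$. In the definition of
a trap, both statements occur only as premises. The statement that there is no
trap is therefore positive in $N$ and $M$, and Lemma~\ref{lem:trap} applies.
\end{proof}

\section{Testing Equality with Resources}\label{sec:levels}

We now construct boards in which every gate has a hidden \emph{level} from
$\{1,\dots,d\}$. The levels are not part of the labeling. They only affect which
hubs below the gate are terminal. We show that the refill game separates families
that pair equal levels everywhere from families that pair different levels at
every non-terminal hub.

\subsection{Odometer Boards}

The construction keeps $d$ digits that are incremented and reset
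lexicographically, much like the progress measures for parity games (see
\cite{Jur00}). The digit $c_d$ is the most significant one.

\begin{defi}[Odometer Board]
Let $d,B\ge1$. A \emph{$(d,B)$-odometer board} is a board in which every gate has
a level in $\{1,\dots,d\}$ and every hub has a vector $c\in\{0,\dots,B\}^d$ such
that the following holds. The root has the vector $(0,\dots,0)$. A hub is
terminal if and only if one of its digits is $B$. If a gate of level $j$ lies at
a hub with vector $c$, then its children have the vectors
\begin{align*}
 &(0,\dots,0,\;c_j+1,\;c_{j+1},\dots,c_d) &&\text{(up-hub)},\\
 &(0,\dots,0,\;c_j,\;c_{j+1},\dots,c_d) &&\text{(down-hub)}.
\end{align*}
The \emph{truncation} at $D\in\nat$ is obtained by making all hubs terminal that
are $D$ moves away from the root. A bundle is \emph{balanced} if all its gates
have the same level.
\end{defi}

On balanced bundles, Eve protects one digit against being reset. She pays only
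when a more significant digit is incremented, and she then protects that digit
instead. The resulting bound on the load does not depend on $B$.

\begin{lem}\label{lem:balanced}
Let $\Fam$ be a family of balanced bundles on a $(d,B)$-odometer board or on one
of its truncations. Then Eve wins with $(d-1,(B+1)^d)$.
\end{lem}

\begin{proof}
Eve stores a level $k$, initially $k=d$. She accepts a bundle of level $j$ if and
only if $j>k$. After an up move through a gate of level $j$, she sets $k:=j$ if
she accepted or if Adam ordered a refill. Otherwise she keeps $k$.

Between two refills, $k$ never decreases, and it grows with every increment of
the load. Thus the load is at most $d-1$.

To count the refills, put $\val_k(c):=\sum_{i\ge k}c_i(B+1)^{i-1}$ and follow
this number for the current $k$ and $c$. Consider a move from $c$ to $c'$ through
a gate of level $j$. An accepted down move ends the play. If Eve declined and
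there is no refill, then $j\le k$, the level $k$ is kept, and no digit $c_i$ with
$i\ge k$ decreases. In all remaining cases, the move goes up and the new stored
level is $j$. Then
\[
 \val_j(c')=\val_1(c')>\val_1(c)\ge\val_k(c).
\]
Hence the number never decreases while the play continues, and it grows with
every refill. It is always smaller than $(B+1)^d$.
\end{proof}

An unbalanced bundle with levels $j<j'$ lets Adam choose between incrementing the
digit $c_j$ and resetting it. He would like to increment it when Eve accepts and
to reset it when she declines. However, he also needs refills, and a refill
erases the load that he has built up. We therefore follow $d$ plays along the
same path, one for each digit, and refill them separately.

\begin{lem}\label{lem:unbalanced}
Let $L\in\nat$ and $B\ge dL+2$. Let $\Fam$ be a family on a $(d,B)$-odometer
board that has an unbalanced bundle at every non-terminal hub. Then Eve does not
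win with $(L,\fin)$.
\end{lem}

\begin{proof}
Let $\sigma$ be a strategy that keeps the load at most $L$ in all plays. We find
a play consistent with $\sigma$ that has infinitely many refills.

We construct a path of hubs step by step, together with partial plays
$p_1,\dots,p_d$. All of them are consistent with $\sigma$ and lead to the current
hub, and none has been ended by an accepted down move. Initially, they are empty.
Suppose that the current hub is not terminal and has the vector $c$. Choose an
unbalanced bundle of $\Fam$ at this hub, with levels $j<j'$. We call the
following step a \emph{$j$-step}. Adam names the bundle in all $d$ plays, and we
distinguish three cases.
\begin{enumerate}[label=(\alph*)]
\item Eve accepts in at least one of $p_j,\dots,p_d$. All plays move to the
up-hub of the gate of level $j$, without a refill.
\item Eve declines in all of $p_j,\dots,p_d$, and $c_j=0$. All plays move to the
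up-hub of the gate of level $j$. Adam orders a refill in $p_j$ only.
\item Eve declines in all of $p_j,\dots,p_d$, and $c_j>0$. The plays
$p_j,\dots,p_d$ move to the down-hub of the gate of level $j'$, which does not
end them. We replace $p_1,\dots,p_{j-1}$ by copies of the new $p_j$.
\end{enumerate}
A $j$-step never replaces $p_j$, and it neither refills nor replaces a play $p_i$
with $i>j$. The digit $c_i$ grows only in $i$-steps of type (a) or (b). It is set
to $0$ by every $i$-step of type (c) and by every $j$-step with $j>i$.

We first show that no terminal hub is reached. Consider a moment at which
$c_i>0$, and look at the steps after the last change of $c_i$ from $0$ to $1$.
Each of them is a $j$-step with $j<i$ or an $i$-step of type (a). During these
steps, none of $p_i,\dots,p_d$ is refilled or replaced, and every $i$-step
increments the load in at least one of them. Since all loads are at most $L$,
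there are at most $dL$ such $i$-steps. Thus $c_i\le dL+1<B$, and the construction
goes on forever.

Now let $j$ be the largest level such that there are infinitely many $j$-steps.
After the last step of a larger level, none of $p_j,\dots,p_d$ is replaced, and
none of $p_{j+1},\dots,p_d$ is refilled. In particular, $p_j$ grows to an
infinite play consistent with $\sigma$. Suppose that it has only finitely many
refills. Then there are finitely many $j$-steps of type (b). After the last of
them, the loads of $p_j,\dots,p_d$ are eventually never reset, so there are also
finitely many $j$-steps of type (a). Hence almost all $j$-steps have type (c).
But such a step sets $c_j$ to $0$, and $c_j$ stays $0$ until the next $j$-step,
which therefore cannot have type (c). This contradiction shows that $p_j$ has
infinitely many refills.
\end{proof}

\subsection{Finite Boards and Finite Memory}

If the number of refills is limited by a fixed number, a finite part of the board
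suffices for Adam.

\begin{cor}\label{cor:truncation}
Let $L,K\in\nat$ and $B\ge dL+2$. Every $(d,B)$-odometer board with finitely many
rounds per hub has a truncation with the following property. If a family on the
truncation has an unbalanced bundle at each of its non-terminal hubs, then Eve
does not win with $(L,K)$.
\end{cor}

\begin{proof}
Suppose that for every $D$ there is such a family on the truncation at $D$,
together with a strategy that wins with $(L,K)$. For each $D$ there are finitely
many of these pairs, and a pair for $D+1$ restricts to a pair for $D$. By
K\"onig's lemma, there is an infinite sequence of pairs that extend each other.
Its union is a family on the whole board with an unbalanced bundle at every
non-terminal hub, together with a strategy. This strategy wins with $(L,K)$
because a violation of either bound occurs after finitely many moves. This
contradicts Lemma~\ref{lem:unbalanced}.
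\end{proof}

The two lemmas also give a lower bound on memory, which is not needed in the
later sections. A strategy \emph{uses $m$ memory states} if Eve's answer depends
only on the named bundle and on one of $m$ states, which she holds before the
bundle is named. The state may be updated in any way.

\begin{cor}\label{cor:memory}
For all $m\ge1$ and $L\in\nat$, there is a board with a family of one-element
bundles on which Eve wins with $(2^m,\fin)$, but no strategy that uses $m$ memory
states wins with $(L,\fin)$.
\end{cor}

\begin{proof}
Let $d:=2^m+1$. Take the $(d,dL+2)$-odometer board in which every non-terminal
hub has one round with one gate of each level, and let every gate be a bundle. By
Lemma~\ref{lem:balanced}, Eve wins with $(2^m,\fin)$.

Let $\sigma$ use $m$ memory states. It assigns to each gate a function from
memory states to answers. At every non-terminal hub, two gates get the same
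function. Let $\Fam$ contain one such pair for each non-terminal hub. In the game
on $\Fam$, Eve can give the common answer of $\sigma$ and then update her state
as if Adam had named the gate that he actually chooses. Every resulting play has
the same loads and refills as a play consistent with $\sigma$. All bundles of
$\Fam$ are unbalanced, so Lemma~\ref{lem:unbalanced} shows that $\sigma$ does not
win with $(L,\fin)$.
\end{proof}

We remark that the positions of these games are nodes of a binary tree paired
with a state from a fixed finite set, and that finiteness of the number of
refills is a co-B\"uchi condition. They are thus acceptance games of one fixed
alternating tree automaton with one counter. For such games, no constant amount
of memory suffices, however much the counter bound is relaxed as a function of
the original bound.

\section{The Domination Problem for cost-MSO}\label{sec:domination}

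An instance of \emph{Post's correspondence problem} is a finite list of pairs
$(u_i,v_i)$ of nonempty words over a finite alphabet $\Sigma$. A \emph{solution}
is a nonempty sequence $i_1,\dots,i_\ell$ with
$u_{i_1}\cdots u_{i_\ell}=v_{i_1}\cdots v_{i_\ell}$. The existence of a solution
is undecidable (see \cite{Pos46}). We fix an instance for this and the next
section.

\subsection{Links and Conflicts}

We write a candidate solution into every round. Let
$\Lambda:=\Sigma\times\{1,2\}$, and let $w^{(e)}$ be the word $w$ with the second
component $e$ added to each letter. A \emph{Post board} is a board in which the
labels of each round form a word
\[
 u_{i_1}^{(1)}v_{i_1}^{(2)}\;u_{i_2}^{(1)}v_{i_2}^{(2)}\cdots
 u_{i_\ell}^{(1)}v_{i_\ell}^{(2)}\qquad(\ell\ge1).
\]
These words form a regular language, so Post boards are MSO-definable. The gates
of a round with second component $1$ form its \emph{first row}, and the others
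form its \emph{second row}. The \emph{position} of a gate is its number within
its row, starting from $1$. If the two rows of a round spell the same word over
$\Sigma$, the instance has a solution.

MSO cannot state that two gates in different rows have the same position. It can
state some necessary conditions, and it can recognize that two proposed pairs are
not both correct.

\begin{defi}[Link, Conflict]
A \emph{link} is a bundle with one gate from each row such that
\begin{enumerate}[label=(\roman*)]
\item the two gates have the same letter from $\Sigma$,
\item their positions have the same parity,
\item both or neither of them is the first gate of its row, and
\item both or neither of them is the last gate of its row.
\end{enumerate}
We write $(i,j)$ for the link of a given round with position $i$ in the first row
and $j$ in the second row. A \emph{conflict} consists of two links $(i,j)$ and
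$(i+1,j')$ of the same round with $j'\ne j+1$.
\end{defi}

Condition (ii) gives $j'\ne j$, so the two links of a conflict are disjoint. We
use the following two properties of Post boards, for $N\in\nat$ and
$M\in\nat\cup\{\fin\}$.
\begin{description}
\item[$\Match(N,M)$:] For every choice of one first-row gate in each round, there
is a family consisting of one link per round, containing the chosen gate, on
which Eve wins with $(N,M)$.
\item[$\Clash(N,M)$:] There is a family consisting of the two links of one
conflict at each non-terminal hub on which Eve wins with $(N,M)$.
\end{description}
Links and conflicts are MSO-definable. By Proposition~\ref{prop:win}, we can thus
compute formulas for both properties that are positive in their bound variables.

Suppose that the instance has a solution whose two rows have length $d$. A
\emph{solution board} with parameter $B$ is a $(d,B)$-odometer board in which
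every round carries this solution and the level of each gate is its position.
Such a board exists for every prescribed positive or countably infinite number of
rounds per non-terminal hub.

\begin{lem}\label{lem:solution}
A solution board and all its truncations satisfy $\Match(d-1,(B+1)^d)$. Every
conflict in these boards contains an unbalanced link.
\end{lem}

\begin{proof}
If the gate at position $i$ is chosen in a round, we take the link $(i,i)$. All
these links are balanced, so Lemma~\ref{lem:balanced} applies. If both links
$(i,j)$ and $(i+1,j')$ of a conflict were balanced, we would have $j=i$ and
$j'=j+1$, which is excluded.
\end{proof}

\subsection{Symmetric Boards}

For an instance without a solution, we have to handle arbitrary Post boards,
which need not have any levels. Here we exploit repetition. If a hub has many
isomorphic rounds, we can ask for a different position in each of them. The
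answers contain a conflict, although its links lie in different rounds. Since the
rounds are isomorphic, both links can be moved into one round without Eve
noticing.

\begin{defi}
A hub of a Post board is \emph{symmetric} if it is terminal or if, for some $n$,
it has $n$ distinct, pairwise isomorphic rounds whose first rows have length $n$.
The board is symmetric if all its hubs are.
\end{defi}

\begin{lem}\label{lem:symmetric}
Assume that the instance has no solution. Let $N\in\nat$ and
$M\in\nat\cup\{\fin\}$. Every symmetric Post board that satisfies $\Match(N,M)$
also satisfies $\Clash(N,M)$.
\end{lem}

\begin{proof}
For each non-terminal hub $s$, fix isomorphic rounds $r^s_1,\dots,r^s_n$ as in
the definition, where $n$ depends on $s$. In $r^s_i$, we choose the $i$-th gate
of the first row. In all other rounds, we choose any first-row gate. By
$\Match(N,M)$, we obtain a family $\Fam$ and a strategy $\sigma$ that wins with
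$(N,M)$ on it. Let $(i,F_s(i))$ be the link of $\Fam$ in $r^s_i$.

For every such $s$, there is an $i<n$ with
\begin{equation}\label{eq:jump}
 F_s(i+1)\ne F_s(i)+1 .
\end{equation}
Otherwise, condition (iii) for links gives $F_s(i)=i$ for all $i$. The two rows
then have equal lengths by (iv) and equal letters by (i), so the instance has a
solution.

We construct a family $\Con$ of conflicts and a map $\pi$ from hubs to hubs such
that $t$ and $\pi(t)$ are always isomorphic. We proceed from the root, which is
mapped to itself. Let $t$ be a non-terminal hub for which $s=\pi(t)$ is defined,
and let $i$ satisfy \eqref{eq:jump}. Since $t$ and $s$ are isomorphic, $t$ has a
round $r$ that is isomorphic to $r^s_i$ and hence also to $r^s_{i+1}$. We put the
links
\[
 (i,F_s(i))\qquad\text{and}\qquad(i+1,F_s(i+1))
\]
of the round $r$ into $\Con$. They form a conflict, and in particular they
consist of four distinct gates. The \emph{original} of the first link is the link
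of $\Fam$ in $r^s_i$, and the original of the second is the link of $\Fam$ in
$r^s_{i+1}$. The original of one of the four gates is the gate in the same row of
the original link. We let $\pi$ map the up-hub and the down-hub of each of these
gates to the up-hub and the down-hub of its original, respectively. A gate and
its original occupy the same place in isomorphic rounds, so $\pi$ preserves the
isomorphism type. The hubs of all other gates at $t$ are mapped to themselves.

The family $\Con$ has one conflict at each non-terminal hub. In the game on
$\Con$, Eve maintains a play on $\Fam$ that is consistent with $\sigma$ and is at
$\pi(t)$ whenever the real play is at $t$. When Adam names a link, she lets him
name its original in the maintained play and copies the answer of $\sigma$. She
transfers his choice of a gate to the original gate, and she copies the direction
of the move and the decision about a refill. Both plays have the same loads and
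the same refills. Hence Eve wins with $(N,M)$ on $\Con$.
\end{proof}

\subsection{The Reduction}

Symmetry is not expressible in the logic. We obtain it from
Theorem~\ref{thm:rabin} by requiring infinitely many rounds per hub. This
completes the proof of the first main result.

\begin{thm}\label{thm:domination}
Given two cost-MSO formulas $\varphi$ and $\psi$, it is undecidable whether
$\sem{\psi}\preceq\sem{\varphi}$ over infinite trees. It is also undecidable
whether $\sem{\psi}\approx\sem{\varphi}$ over infinite trees.
\end{thm}

\begin{proof}
Let $\beta$ be an MSO sentence stating that the tree is a Post board in which
every non-terminal hub has infinitely many rounds. We define the cost-MSO
formulas
\[
 \varphi(N):=\beta\wedge\Match(N,\fin),\qquad
 \psi(N):=\beta\wedge\Clash(N,\fin).
\]
We show that $\sem{\psi}\preceq\sem{\varphi}$ if and only if the instance has no
solution.

First, assume that there is a solution with rows of length $d$. For $L\in\nat$,
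let $T_L$ be the solution board with $B=dL+2$ and infinitely many rounds per
non-terminal hub. By Lemma~\ref{lem:solution}, we have
$\sem{\varphi}(T_L)\le d-1$, and every family considered in $\Clash$ has an
unbalanced bundle at each non-terminal hub. Lemma~\ref{lem:unbalanced} gives
$\sem{\psi}(T_L)>L$. Since $L$ is arbitrary, $\sem{\psi}$ is not dominated by
$\sem{\varphi}$.

Now assume that there is no solution. We claim that
$\sem{\psi}(T)\le\sem{\varphi}(T)$ for all trees $T$. Otherwise, there is an
$n\in\nat$ such that $\varphi(n)\wedge\neg\psi(n)$ holds in some tree. For fixed
$n$, this is an ordinary MSO sentence, so it has a regular model by
Theorem~\ref{thm:rabin}. This model has finitely many rounds up to isomorphism.
Every non-terminal hub thus has infinitely many pairwise isomorphic rounds, and
the board is symmetric. It satisfies $\Match(n,\fin)$ but not $\Clash(n,\fin)$,
which contradicts Lemma~\ref{lem:symmetric}.

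For the second statement, note that
$\sem{\varphi\wedge\psi}=\max(\sem{\varphi},\sem{\psi})$. This function is
equivalent to $\sem{\varphi}$ if and only if $\sem{\psi}\preceq\sem{\varphi}$.
\end{proof}

We remark that the unsolvable instances are not recursively enumerable.
Consequently, the valid domination statements are not recursively enumerable
either.

\section{Nested Bounds and Weak MSO}\label{sec:weak}

The previous reduction uses infinity in two places: in the condition that there
are finitely many refills, and in the number of rounds per hub. Two further
bounds can replace both uses. The bound $M$ limits the refills in $\Match$. The
bound $K$, which is chosen after $M$, limits the refills in $\Clash$ and forces
every hub to have many rounds.

\begin{thm}\label{thm:weak}
Given a formula $\chi(N,L,M,K)$ of MSO with cardinality atoms that is positive in
$N,M$ and negative in $L,K$, it is undecidable whether
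\begin{equation}\label{eq:nested}
 \exists N\;\forall L\;\exists M\;\forall K:\quad
 \text{some finite tree satisfies }\chi(N,L,M,K).
\end{equation}
Consequently, the bound-WMSO theory of the unlabeled infinite binary tree is
undecidable, already for sentences
$\exists N\,\forall L\,\exists M\,\forall K\,\vartheta$ in which $\vartheta$ has
no bound quantifiers.
\end{thm}

\begin{proof}
Let $\chi(N,L,M,K)$ state that the tree is a Post board such that
\begin{enumerate}[label=(\roman*)]
\item every round has at most $N$ gates,
\item every non-terminal hub has more than $K$ rounds,
\item $\Match(N,M)$ holds, and
\item $\Clash(L,K)$ does not hold.
\end{enumerate}
This formula has the required polarities. We show that \eqref{eq:nested} holds if
and only if the instance has a solution.

First, assume that there is a solution with rows of length $d$. Put $N:=2d$.
Given $L$, put $B:=dL+2$ and $M:=(B+1)^d$. Given $K$, take the solution board
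with parameter $B$ and $K+1$ rounds per non-terminal hub, and truncate it
according to Corollary~\ref{cor:truncation}. The result is a finite Post board
that satisfies (i) and (ii). Lemma~\ref{lem:solution} gives (iii), and together
with the choice of the truncation it gives (iv).

Now assume that there is no solution. Let $N$ be arbitrary and put $L:=N$. Let
$M$ be arbitrary. For these fixed values, there is an ordinary MSO sentence
$\eta$ stating that the tree is a Post board that satisfies (i) and $\Match(N,M)$
but not $\Clash(N,M)$. Let $\tau$ be the index of an equivalence relation for
$\eta$ as in Theorem~\ref{thm:index}. We call two rounds equivalent if their left
subtrees in the encoding are equivalent. Put $K:=M+\tau N$.

Suppose that a finite Post board satisfies (i)--(iv). Since $L=N$ and $K\ge M$,
it satisfies $\eta$. We process its hubs from the leaves to the root and make
them symmetric, while keeping $\eta$ true. When a non-terminal hub $t$ is
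processed, all hubs strictly below it are already symmetric, and $t$ still has
more than $\tau N$ rounds. More than $N$ of them are therefore equivalent. We
replace the contents of all these rounds by copies of the contents of one of
them. This preserves $\eta$, and all hubs below $t$ remain symmetric. By (i), the
first row of the copied round has at most $N$ gates, so $t$ is now symmetric as
well.

In the end, we have a symmetric Post board that satisfies $\Match(N,M)$ but not
$\Clash(N,M)$. This contradicts Lemma~\ref{lem:symmetric}. Hence
\eqref{eq:nested} fails.

For the second statement, we describe a finite labeled tree inside the infinite
binary tree by a finite prefix-closed set and one subset for each label. The
formula $\vartheta$ quantifies these sets existentially and evaluates $\chi$ with
all quantifiers restricted to the prefix-closed set. Only finite sets are needed,
and the polarities of the bounds are unchanged.
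\end{proof}

The binary tree is the configuration graph of a recursive program that only
pushes one of two symbols. Theorem~\ref{thm:weak} is therefore a statement about
model checking a single, fixed prefix replacement system.

\section{Conclusion}\label{sec:conclusion}

We introduced the refill game and expressed its outcome by formulas that are
positive in the resource bounds. On odometer boards, the game tests levels for
equality. On symmetric boards, a winning strategy can be transferred between
isomorphic rounds. Together, these two facts encode Post's correspondence
problem.

As a result, domination and equivalence for cost-MSO are undecidable over
infinite trees. Moreover, four alternating bounds are undecidable over finite
trees, so the common extension bound-WMSO of cost-WMSO and WMSO+U has an
undecidable theory of the binary tree. Both the restriction to weak
quantification in cost-WMSO and the limited interaction of bounds in the known
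weak logics are thus needed for their decidability results.

Several questions remain. First, our reduction needs an upper bound on the value
of one game and a lower bound on the value of another. It does not apply to the
boundedness problem for a single cost-MSO formula over infinite trees. In
particular, it does not decide the status of the nondeterministic Mostowski index
problem, which reduces to such a boundedness question (see \cite{CL08}). Second,
we do not know whether fewer than four bounds suffice in
Theorem~\ref{thm:weak}. Finally, our formulas quantify over sets of gates in
addition to describing a game. It would be useful for verification to know how
many nested resource bounds a temporal logic without such quantifiers can handle
on the systems of \cite{LL13}.

\end{document}
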